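# Optimal multivariate McCormick relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Tsoukalas and Mitsos (J Glob Optim 59:633–662, 2014) relax a composite function $F\circ\mathbf f$, where $F$ has $m$ arguments, by minimizing a convex relaxation of $F$ between relaxations of $\mathbf f$. Their theorem is extended here to a hierarchy that uses no further information about $\mathbf f$. For continuous $F$ the hierarchy converges uniformly to the tightest lower semicontinuous convex relaxation that this information permits. The error of level $N$ is at most a number $e_N(F)$ that depends neither on $\mathbf f$ nor on the number of variables, and is $O(N^{-2/m})$ for Lipschitz $F$. For every Lipschitz $F$ on a full-dimensional domain, the same numbers determine the cost of tight relaxations at interior points when the inner relaxations and their domain are given by a first-order oracle. Error $e_N(F)+\delta$ is attainable with $N$ calls, up to logarithms and a factor polynomial in the dimensions, whereas no method with $q$ calls can guarantee an error below $e_{(m+2)q}(F)$. Explicit convex programs give error $O(N^{-2})$ for binary products and positive fractions, and error zero for minima.

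**Keywords** Convex relaxation · Composite functions · Global optimization · Oracle complexity · Helly's theorem · Subgradients

## 1 Introduction

Deterministic global optimization obtains lower bounds from convex relaxations, which are usually assembled one composition at a time. McCormick [14] gave the rule for a univariate outer function. Tsoukalas and Mitsos [23] extended it to $g=F(f_1,\dots,f_m)$. These rules access the inner functions only through convex and concave relaxations. They therefore also apply when the inner functions are defined by algorithms [15], in which case each evaluation of an inner relaxation may be expensive.

The convergence order of the rules was analyzed in [5,16], and differentiable variants were given in [13]. Najman and Mitsos [17] tightened them by deriving better interval bounds from subgradients.

He and Tawarmalani [10–12] introduced composite relaxations, which exploit several estimators of each inner function together with bounds on these estimators. Wilhelm and Stuber [25] developed a version for products in the original variable space. Zhu et al. [27] improved on composite relaxations by convexifying the outer function directly over enclosures of the graphs of univariate inner functions. For multilinear outer functions they obtain convergent relaxations from convex hull computations in low dimension. Another line of work propagates nonconvex estimators [26], and thus uses information of a different kind.

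This paper asks how tight a composition rule can be, given convex information about the inner functions, and how many evaluations this tightness costs. We treat general outer functions and inner functions that share arbitrarily many variables. There are two main results.

First, Theorem 2 extends the theorem of [23] to a hierarchy whose first level is that theorem. For continuous $F$, its limit is the best relaxation obtainable from the given information, and level $N$ is within $e_N(F)$ of the limit. The number $e_N(F)$ measures how well concave underestimators of $F$ can be replaced by ones with $N$ affine pieces. The limit is at least as tight as the composite relaxations of [10,11] built from the same estimators. In an example, these do not improve with any number of estimators, while our second level is the convex envelope.

Second, Theorems 4 and 5 show that $e_N(F)$ is intrinsic to the problem. For each Lipschitz outer function on a full-dimensional domain, it determines the number of evaluations needed for a given accuracy at an interior point, up to logarithms and a factor polynomial in the dimensions. The general lower bound assumes that the domain of the inner functions is also accessed through an oracle. For smooth nonconvex $F$ we give a further lower bound on a known box.

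Several ingredients are known. For a fixed choice of pieces, our construction is the convex hull of a disjunction [2,6]. Its limit is the convexification considered in [27] for univariate inner functions. Concave underestimators were used to generate cuts by Serrano [21]. The links between Helly numbers, facets of $S$-free sets and oracle complexity were developed for exact constraints in [3,4,7], and we adapt those arguments to approximate convexification. The contributions here are the hierarchy, its uniform error bound, and the two-sided cost bound for each outer function.

Section 2 proves the composition theorem, and Sect. 3 treats subgradients and cost. Section 4 compares the hierarchy with composite and piecewise relaxations. Sections 5 and 6 apply it to products, fractions and min/max operators, and Sect. 7 concludes. Two proofs are deferred to the Appendix.

## 2 A hierarchy of convex underestimators

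Throughout, $Z\subset\mathbb R^n$ and $X\subset\mathbb R^m$ are nonempty compact convex sets, $F:X\to\mathbb R$ and $\mathbf f:Z\to X$ are continuous, and $g=F\circ\mathbf f$. Norms are Euclidean, $B(\mathbf z,\rho)$ is a closed ball, and $D$ is the diameter of $X$. Convex relaxations are taken to be lower semicontinuous (lsc) and concave ones upper semicontinuous. We discuss only convex relaxations of $g$; concave ones follow on replacing $F$ by $-F$.

Relaxations $f_i^{cv},f_i^{cc}$ of $f_i$ on $Z$ define the set

$$C=\{(\mathbf y,\mathbf x)\in Z\times X \mid f_i^{cv}(\mathbf y)\le x_i\le f_i^{cc}(\mathbf y),\ i=1,\dots,m\}.\tag{1}$$

**Theorem 1** (Tsoukalas and Mitsos [23, Theorem 2]) *If $C$ is given by (1) and $F^{cv}$ is a convex relaxation of $F$ on $X$, then*

$$g^{cv}(\mathbf z)=\min\{F^{cv}(\mathbf x)\mid(\mathbf z,\mathbf x)\in C\}$$

*is a convex relaxation of $g$ on $Z$.*

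More generally, let $C$ be any *enclosure* of $\mathbf f$, i.e., a compact convex subset of $Z\times X$ containing its graph. An *$N$-piece relaxation* of $F$ is a tuple $\mathbf F=(F_1,\dots,F_N)$ of lsc convex functions $X\to\mathbb R$ with $\min_kF_k\le F$. The individual pieces need not underestimate $F$. Define

$$g^{cv}_{\mathbf F}(\mathbf z)=\min\left\{\sum_{k=1}^N\lambda_kF_k(\mathbf x^k)\ \middle|\ \boldsymbol\lambda\ge\mathbf 0,\ \sum_k\lambda_k=1,\ \sum_k\lambda_k\mathbf y^k=\mathbf z,\ (\mathbf y^k,\mathbf x^k)\in C\right\}\tag{2}$$

and let *level $N$* of the hierarchy be

$$g^{cv,N}(\mathbf z)=\sup\{g^{cv}_{\mathbf F}(\mathbf z)\mid \mathbf F\text{ is an $N$-piece relaxation of }F\}.$$

For $N=1$ and $F_1=F^{cv}$, formula (2) is that of Theorem 1.

A dual description is useful. For $\Phi:X\to\mathbb R$, call an affine function $a$ *$\Phi$-valid* if $a(\mathbf y)\le\Phi(\mathbf x)$ for all $(\mathbf y,\mathbf x)\in C$. Put

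$$g^*(\mathbf z)=\sup\{a(\mathbf z)\mid a\text{ is $F$-valid}\}.$$

**Proposition 1** *The function $g^{cv}_{\mathbf F}$ is lsc and convex on $Z$. Its affine underestimators are exactly the $(\min_kF_k)$-valid functions, and it is their supremum.*

*Proof* Problem (2) has the feasible choice $\mathbf y^k=\mathbf z$, $\mathbf x^k=\mathbf f(\mathbf z)$. Its objective is lsc, and its constraints define a compact set jointly in $\mathbf z$ and the variables. Hence the minimum is attained and is lsc in $\mathbf z$.

Substitute $(\tilde{\mathbf y}^k,\tilde{\mathbf x}^k)=\lambda_k(\mathbf y^k,\mathbf x^k)$. The last two constraints become $\sum_k\tilde{\mathbf y}^k=\mathbf z$ and $(\tilde{\mathbf y}^k,\tilde{\mathbf x}^k)\in\lambda_kC$. The objective becomes the sum of the perspective functions $\lambda_kF_k(\tilde{\mathbf x}^k/\lambda_k)$, read as zero when $\lambda_k=0$. This program is jointly convex in $\mathbf z$ and the variables. Thus $g^{cv}_{\mathbf F}$ is convex, and being lsc it is the supremum of its affine underestimators.

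Choosing $\lambda_k=1$ gives $g^{cv}_{\mathbf F}(\mathbf y)\le F_k(\mathbf x)$ on $C$, so these underestimators are valid. Conversely, a valid $a$ satisfies $a(\mathbf z)=\sum_k\lambda_ka(\mathbf y^k)\le\sum_k\lambda_kF_k(\mathbf x^k)$ at every feasible point of (2). □

Let $\mathcal P_N$ be the set of minima of at most $N$ affine functions that underestimate $F$ on $X$ (the condition applies to the minimum), and let $\mathcal P=\bigcup_N\mathcal P_N$. Define

$$e_N(F)=\sup_{\phi\in\mathcal P}\ \inf_{p\in\mathcal P_N}\ \max_{\mathbf x\in X}\,\bigl(\phi(\mathbf x)-p(\mathbf x)\bigr).\tag{3}$$

This number depends only on $F$ and $X$ and is nonincreasing in $N$. Taking $\phi$, and then $p$, equal to the constant $\min F$ shows that $0\le e_N(F)\le\max F-\min F$.

We need a functional form of Dudley's approximation argument [8].

**Lemma 1** *Let $\psi:\mathbb R^m\to\mathbb R$ be concave and $L$-Lipschitz. For every $N$ there are $L$-Lipschitz affine functions $\ell_1,\dots,\ell_N$ with*

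$$\psi\le\min_k\ell_k\le\psi+16LDN^{-2/m}\quad\text{on }X.$$

*Proof* We may assume $LD>0$. Fix $\mathbf x^0\in X$ and choose a supergradient $\mathbf s(\mathbf x)$ at each $\mathbf x\in X$. The map $T(\mathbf x)=(\mathbf x-\mathbf x^0)/D-\mathbf s(\mathbf x)/L$ takes values in $B(\mathbf 0,2)$. Let $\sigma=8N^{-1/m}$, and select a maximal set of points whose images are pairwise more than $\sigma$ apart. It has one element if $\sigma\ge4$. Otherwise, by comparison of volumes, it has at most $(1+4/\sigma)^m\le N$ elements.

For each $\mathbf x\in X$ there is a selected $\mathbf x'$ with $\|T(\mathbf x)-T(\mathbf x')\|\le\sigma$. The tangent $\ell$ at $\mathbf x'$ satisfies

$$0\le\ell(\mathbf x)-\psi(\mathbf x)\le-(\mathbf s(\mathbf x)-\mathbf s(\mathbf x'))^T(\mathbf x-\mathbf x')\le\frac{LD}{4}\|T(\mathbf x)-T(\mathbf x')\|^2\le16LDN^{-2/m},$$

where we used $-4\mathbf u^T\mathbf v\le\|\mathbf u-\mathbf v\|^2$. □

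**Theorem 2** *Let $F$ and $\mathbf f$ be continuous and let $C$ be an enclosure of $\mathbf f$.*

1. *The functions $g^{cv,N}$ and $g^*$ are convex relaxations of $g$ on $Z$, and $g^{cv,1}\le g^{cv,2}\le\dots\le g^*$. If $C$ is given by (1), then $g^{cv}\le g^{cv,1}$.*
2. *If an lsc convex function $u:Z\to\mathbb R$ underestimates $F\circ\tilde{\mathbf f}$ for every continuous $\tilde{\mathbf f}:Z\to X$ with graph in $C$, then $u\le g^*$.*
3. *For all $N$ and $\mathbf z\in Z$,*
$$0\le g^*(\mathbf z)-g^{cv,N}(\mathbf z)\le e_N(F).$$
*Moreover $e_N(F)\to0$, and $e_N(F)\le16LDN^{-2/m}$ if $F$ is $L$-Lipschitz.*
4. *If $F$ is $L$-Lipschitz and $\gamma=\max_{(\mathbf y,\mathbf x)\in C}\|\mathbf x-\mathbf f(\mathbf y)\|$, the convex envelope $g^{env}$ of $g$ satisfies $0\le g^{env}-g^*\le L\gamma$.*

*Proof* *Part 1.* The functions are suprema of lsc convex functions. Proposition 1 gives $g^{cv}_{\mathbf F}\le g^*$, and $g^*\le g$ because $C$ contains the graph of $\mathbf f$. Repeating a piece shows monotonicity in $N$. Finally, $F^{cv}$ is a one-piece relaxation.

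*Part 2.* It suffices to prove $u(\mathbf y)\le F(\mathbf x)$ for $(\mathbf y,\mathbf x)\in C$, since every affine underestimator of $u$ is then $F$-valid.

Suppose first that $\mathbf y$ is in the relative interior of $Z$. For $\theta_0\in(0,1)$ and $r>0$ put

$$\theta(\mathbf z)=\theta_0\max\{0,1-\|\mathbf z-\mathbf y\|/r\},\qquad\pi(\mathbf z)=\mathbf y+\frac{\mathbf z-\mathbf y}{1-\theta(\mathbf z)}.$$

For small $r$ we have $\pi(Z)\subset Z$. Since $\mathbf z=\theta(\mathbf z)\mathbf y+(1-\theta(\mathbf z))\pi(\mathbf z)$, the continuous function

$$\tilde{\mathbf f}(\mathbf z)=\theta(\mathbf z)\mathbf x+(1-\theta(\mathbf z))\mathbf f(\pi(\mathbf z))$$

has its graph in $C$. Hence $u(\mathbf y)\le F(\theta_0\mathbf x+(1-\theta_0)\mathbf f(\mathbf y))$, and we let $\theta_0\to1$.

For general $\mathbf y$, approach $(\mathbf y,\mathbf x)$ along the segment from $(\mathbf y^0,\mathbf f(\mathbf y^0))$, with $\mathbf y^0$ in the relative interior of $Z$. The inequality passes to the limit because $u$ is lsc and $F$ is continuous.

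*Part 3.* Let $a$ be $F$-valid and $\delta>0$. By uniform continuity there is $M$ with $F(\mathbf x')\le F(\mathbf x)+\delta+M\|\mathbf x-\mathbf x'\|$ on $X\times X$. The function

$$\psi(\mathbf x)=\max_{(\mathbf y,\mathbf x')\in C}\{a(\mathbf y)-M\|\mathbf x-\mathbf x'\|\}$$

is concave and $M$-Lipschitz on $\mathbb R^m$. It satisfies $\psi\le F+\delta$ on $X$ and $a(\mathbf y)\le\psi(\mathbf x)$ on $C$. Lemma 1 yields a minimum $\phi$ of finitely many affine functions with $\psi-2\delta\le\phi\le\psi-\delta$ on $X$. Thus $\phi\in\mathcal P$, and by (3) some $p\in\mathcal P_N$ satisfies $p\ge\phi-e_N(F)-\delta$ on $X$. Then $a-e_N(F)-3\delta$ is $p$-valid. The pieces of $p$ form an $N$-piece relaxation, so

$$g^{cv,N}\ge a-e_N(F)-3\delta$$

by Proposition 1. Let $\delta\to0$ and take the supremum over $a$.

Now let $F$ be $L$-Lipschitz and $\phi\in\mathcal P$. The function

$$\phi^L(\mathbf x)=\max_{\mathbf x'\in X}\{\phi(\mathbf x')-L\|\mathbf x-\mathbf x'\|\}\tag{4}$$

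is concave and $L$-Lipschitz, and $\phi\le\phi^L\le F$ on $X$. Apply Lemma 1 to $\phi^L$ and lower the resulting pieces by $16LDN^{-2/m}$. This gives $p\in\mathcal P_N$ with $\phi-p\le16LDN^{-2/m}$ on $X$.

For continuous $F$, choose a Lipschitz $\tilde F$ with $F\le\tilde F\le F+\delta$. Then $e_N(F)\le e_N(\tilde F)+\delta$ by (3), so $e_N(F)\to0$.

*Part 4.* If $a\le g$ is affine, then $a(\mathbf y)\le F(\mathbf f(\mathbf y))\le F(\mathbf x)+L\gamma$ on $C$. Thus $a-L\gamma$ is $F$-valid, and we take the supremum over $a$. □

Part 2 shows that no rule which knows only $C$ can improve on $g^*$. We therefore measure errors against $g^*$.

The supremum defining $g^{cv,N}$ lets the pieces depend on $C$ and $\mathbf z$. For many outer functions one fixed choice is enough, and the relaxation is then the single convex program (2).

**Lemma 2** *Let $\phi$ be a minimum of finitely many affine functions $\ell_j$. Let $G$ be lsc and convex on a nonempty compact convex set $Y$, with $\phi\le G$ on $Y$. Then there is an affine $\ell$ with $\phi\le\ell$ on $\mathbb R^m$ and $\ell\le G$ on $Y$.*

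*Proof* With $\boldsymbol\mu$ ranging over the unit simplex, $\min_{\mathbf x\in Y}\max_{\boldsymbol\mu}\{G(\mathbf x)-\sum_j\mu_j\ell_j(\mathbf x)\}\ge0$. The minimax theorem [22] allows the operators to be interchanged. Take $\ell=\sum_j\mu_j\ell_j$ for a maximizing $\boldsymbol\mu$. □

**Corollary 3** *If an $N$-piece relaxation satisfies $\min_kF_k\ge F-\varepsilon$, then $g^*-g^{cv}_{\mathbf F}\le\varepsilon$ and $e_N(F)\le\varepsilon$.*

*Proof* If $a$ is $F$-valid, then $a-\varepsilon$ is $(\min_kF_k)$-valid. This proves the first claim. For $\phi\in\mathcal P$, Lemma 2 gives affine $\ell_k$ with $\phi\le\ell_k\le F_k+\varepsilon$ on $X$. Use $p=\min_k\ell_k-\varepsilon$ in (3). □

Replacing each $F_k$ by $\max\{F_k,F^{cv}\}$ preserves the hypothesis and, for $C$ given by (1), ensures $g^{cv}_{\mathbf F}\ge g^{cv}$.

## 3 Subgradients and the cost of tight relaxations

For fixed pieces, subgradients are the multipliers of the constraint that couples the pieces in (2).

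**Proposition 2** *For $\mathbf z\in Z$ let $v(\mathbf s)=\min_k\min_{(\mathbf y,\mathbf x)\in C}\{F_k(\mathbf x)-\mathbf s^T(\mathbf y-\mathbf z)\}$. Then $g^{cv}_{\mathbf F}(\mathbf z)=\sup_{\mathbf s}v(\mathbf s)$ and $\partial g^{cv}_{\mathbf F}(\mathbf z)=\arg\max_{\mathbf s}v(\mathbf s)$.*

*Proof* The function $\mathbf y\mapsto c+\mathbf s^T(\mathbf y-\mathbf z)$ is $(\min_kF_k)$-valid exactly when $c\le v(\mathbf s)$. Both claims follow from Proposition 1. □

Choosing the best pieces is a nonconvex problem. We show next that the error guarantee of level $N$ can be attained without solving it.

For the rest of this section $C$ is given by (1). As in [23, Eq. (4)], we assume

$$Q(\mathbf y):=\prod_{i=1}^m[f_i^{cv}(\mathbf y),f_i^{cc}(\mathbf y)]\subset X\quad\text{for all }\mathbf y\in Z.\tag{5}$$

If $X$ is a box, this is achieved by truncating the relaxations. We also assume that the inner relaxations have subgradients on $Z$.

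An *evaluation* at $\mathbf y\in Z$ returns the value and one subgradient of each $f_i^{cv}$ and $f_i^{cc}$. An evaluation at $\mathbf y\notin Z$ returns a linear inequality that holds on $Z$ and fails at $\mathbf y$.

A *method* knows $F$, $X$, a point $\mathbf z$, and radii $0<\rho\le R$ with

$$B(\mathbf z,\rho)\subset Z\subset B(\mathbf z,R).\tag{6}$$

It makes evaluations adaptively and returns a number $v$. We require $v\le g^{env}(\mathbf z)$ for all domains, inner relaxations and continuous inner functions consistent with what it knows. Every procedure that evaluates a convex relaxation from this information meets the requirement. The *error* is $g^*(\mathbf z)-v$. Only evaluations are counted, and other computation is free.

**Theorem 4** *Let $F$ be $L$-Lipschitz, $N\ge1$ and $\delta>0$. Under (5) and (6), there is a method that finds an $F$-valid affine function $a$ with*

$$a(\mathbf z)\ge g^*(\mathbf z)-e_N(F)-\delta$$

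*using $O(m^2n^2N\Lambda^4)$ evaluations, where $\Lambda=\log(2+R/\rho+LD/\delta)$ and the implied constant is absolute.*

*Proof* See the Appendix. □

The function $a$ underestimates $g$ on all of $Z$, and its slope is an $(e_N(F)+\delta)$-subgradient of $g^*$ at $\mathbf z$. No Lipschitz constant of the inner relaxations enters the bound. The next theorem is a converse for each outer function.

**Theorem 5** *Let $F$ be $L$-Lipschitz and let $X$ contain a ball of radius $r>0$. Let $q\ge1$ and $0<\delta<e_{(m+2)q}(F)$. There is an instance satisfying (5) and (6), with $n=m+1$ and $R/\rho=35LD^2/(r\delta)$, on which every method using at most $q$ evaluations has error at least $e_{(m+2)q}(F)-\delta$.*

*Proof* By scaling and translation assume $L=1$ and $\min F=0$, so that $0\le F\le D$. Put $N=(m+2)q$ and $\eta=e_N(F)-\delta/2\in(0,D)$.

Choose $\phi\in\mathcal P$ for which the infimum in (3) exceeds $\eta$. Replace it by (4), and then by a sufficiently close approximation from below obtained from Lemma 1. We get $\phi=\min_{j\in I}\ell_j\in\mathcal P$, with $I$ finite and all $\ell_j$ 1-Lipschitz, such that

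$$\max_X(\phi-p)>\eta\quad\text{for all }p\in\mathcal P_N.\tag{7}$$

Taking $p=0$ gives $\max_X\phi>0$, and hence $\phi\ge-D$ on $X$.

For $J\subset I$ define

$$Z_J=\{(\mathbf x,t)\in X\times[-2D,2D]\mid t\le\ell_j(\mathbf x)\text{ for all }j\in J\},$$

and let $\Gamma=\{(\mathbf x,F(\mathbf x)+\eta)\mid\mathbf x\in X\}\subset Z_\emptyset$. On each $Z_J$ use the inner function $\mathbf f(\mathbf x,t)=\mathbf x$, which is its own convex and concave relaxation. The instance has $Z=Z_I$.

We first choose the point $\mathbf z$. If $|J|\le N$, then $Z_J\cap\Gamma\ne\emptyset$. Otherwise $p=\min_{j\in J}\ell_j-\eta$ would lie in $\mathcal P_N$ and contradict (7). Consequently any $m+2$ of the convex sets

$$\operatorname{conv}(Z_J\cap\Gamma),\qquad|J|\le q,$$

intersect. By Helly's theorem in $\mathbb R^{m+1}$, all of them contain a common point $\mathbf z^1$. It belongs to every $Z_{\{j\}}$ and therefore to $Z$.

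Let $B(\mathbf x^0,r)\subset X$ and $\mathbf z^0=(\mathbf x^0,-3D/2)$. Since $r\le D/2$, we have $B(\mathbf z^0,r)\subset Z$. Put

$$\theta=\frac{\delta}{7D},\qquad\mathbf z=(\bar{\mathbf x},\bar t)=(1-\theta)\mathbf z^1+\theta\mathbf z^0.$$

Every $Z_J$ satisfies (6) with $\rho=\theta r$ and $R=5D$. On $Z$ we have $t\le F(\mathbf x)$, so $g^*(\mathbf z)\ge\bar t$.

Answer evaluations outside $Z_\emptyset$ by inequalities valid on $Z_\emptyset$. Answer those in $Z_\emptyset\setminus Z$ by a violated inequality $t\le\ell_j(\mathbf x)$. After at most $q$ evaluations, the answers are also consistent with some domain $Z_J$ with $|J|\le q$. The returned value thus satisfies $v\le E(\mathbf z)$, where $E$ is the convex envelope of $F\circ\mathbf f$ on $Z_J$.

The convex function $E(\mathbf x,t)-t$ is at most $-\eta$ on $Z_J\cap\Gamma$, and hence at $\mathbf z^1$. At $\mathbf z^0$ it is at most $5D/2$. Therefore

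$$v-\bar t\le-(1-\theta)\eta+\tfrac52\theta D\le-\eta+\tfrac72\theta D=-e_N(F)+\delta.\qquad\square$$

To compare the two theorems, let $N(\varepsilon)=\min\{N\mid e_N(F)\le\varepsilon\}$ and $0<\delta<\varepsilon$. Then $O(m^2n^2N(\varepsilon)\Lambda^4)$ evaluations guarantee error at most $\varepsilon+\delta$. A budget of $q$ evaluations with $1\le q<N(\varepsilon)/(m+2)$ cannot guarantee error at most $\varepsilon-\delta$. For fixed $F$ and $X$, the instances that show this have $\Lambda=O(\log(2+1/\delta))$.

Theorem 5 uses the fact that $Z$ is accessed through the oracle. In branch-and-bound, $Z$ is often a known box. The following bound applies in that setting.

**Proposition 3** *Suppose $F$ is twice continuously differentiable near an interior point of $X$ at which its Hessian has at least $\nu\ge1$ negative eigenvalues. There are $c>0$ and an instance with $Z=[-1,1]^\nu$ and $\mathbf z=\mathbf 0$ on which, for every $q\ge1$, every method using at most $q$ evaluations has error at least $cq^{-2/\nu}$, even if it knows $Z$.*

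*Proof* See the Appendix. □

Theorems 2 and 4 give error $O(q^{-2/m})$ with $q$ evaluations, up to logarithms, for Lipschitz $F$ and fixed dimensions. Proposition 3 with $F(\mathbf x)=-\|\mathbf x\|^2$ shows that this exponent is optimal even on a known box.

## 4 Relation to composite and piecewise relaxations

We recall the construction of [10,11]. Let $X=\prod_i[f_i^L,f_i^U]$, and let $W$ be an enclosure of $\mathbf f$. For each $i$ take finitely many lsc convex functions $u_{ij}$ and constants $b_{ij}$ with $f_i^L\le u_{ij}\le\min\{f_i,b_{ij}\}$ on $Z$. Let

$$P_i=\{(\mathbf v_i,x_i)\mid f_i^L\le x_i\le f_i^U,\ f_i^L\le v_{ij}\le\min\{x_i,b_{ij}\}\text{ for all }j\},$$

and let $\bar F(\mathbf v,\mathbf x)$ be the convex envelope of $(\mathbf v,\mathbf x)\mapsto F(\mathbf x)$ on $\prod_iP_i$. The composite relaxation is

$$g^{CR}(\mathbf z)=\min\Bigl\{\bar F(\mathbf v,\mathbf x)\ \Big|\ (\mathbf v,\mathbf x)\in\prod_iP_i,\ \mathbf v\ge\mathbf u(\mathbf z),\ (\mathbf z,\mathbf x)\in W\Bigr\}.$$

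The next observation is made in [27, Proposition 3] for univariate inner functions, and the same reasoning applies in general.

**Proposition 4** *For $C=\{(\mathbf y,\mathbf x)\in W\mid u_{ij}(\mathbf y)\le x_i\text{ for all }i,j\}$ we have $g^{CR}\le g^*\le g^{cv,N}+e_N(F)$.*

*Proof* If $(\mathbf y,\mathbf x)\in C$, then $(\mathbf u(\mathbf y),\mathbf x)$ is feasible in the definition of $g^{CR}(\mathbf y)$. Hence $g^{CR}(\mathbf y)\le F(\mathbf x)$. The function $g^{CR}$ is lsc and convex, so it is a supremum of $F$-valid functions. The second inequality is part 3 of Theorem 2. □

Adding estimators need not close the gap between $g^{CR}$ and $g^*$.

*Example 1* Let $Z=[-h,h]^3$, $X=[-2h,2h]^2$, $f_1=z_1+z_3$ and $f_2=z_2+z_3$. Let $C=W$ be the graph of $\mathbf f$, and let $F$ be either $\min\{x_1,x_2\}$ or $x_1x_2$. Consider $\mathbf z=(h,h,0)$, the midpoint of $\mathbf y^\pm=(h,h,\pm h)$.

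For every choice of estimators, $P_1\times P_2$ contains

$$(\mathbf u_1(\mathbf y^+),2h;\ \mathbf u_2(\mathbf y^-),0)\quad\text{and}\quad(\mathbf u_1(\mathbf y^-),0;\ \mathbf u_2(\mathbf y^+),2h).$$

The outer function vanishes at both points. By convexity of the estimators, their midpoint is feasible for $g^{CR}(\mathbf z)$. Thus $g^{CR}(\mathbf z)\le0$. Theorem 1 also gives at most zero, even if $X$ is reduced to the exact range $\mathbf f(Z)$, because this range contains $(2h,0)$ and $(0,2h)$.

By part 4 of Theorem 2, $g^*=g^{env}$. The point $\mathbf z$ lies on an edge of $Z$ along which $g$ is convex. Hence $g^*(\mathbf z)=g(\mathbf z)$, which equals $h$ for the minimum and $h^2$ for the product.

Piecewise relaxations commonly fix the pieces in advance. The supremum in $g^{cv,N}$ can save an arbitrarily large number of them.

*Example 2* Let $K$ be a positive integer, $X=[0,K]$ and $F(x)=\operatorname{dist}(x,\mathbb Z)$. In any relaxation with at most $K$ pieces, some piece is nonpositive at two integers, and hence at a half-integer between them. If $f$ is constantly equal to that half-integer and $C$ is its graph, then $g^*-g^{cv}_{\mathbf F}\ge1/2$.

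Nevertheless $e_4(F)=0$ for every $K$. Let $\phi\in\mathcal P$. If $\phi\le0$ on $X$, take $p=0$. Otherwise $\phi$ is positive somewhere in an interval $(j,j+1)$ with $j$ an integer. A piece of $\phi$ active at $j$ is then increasing, and so nonpositive on $[0,j]$. Likewise, a piece active at $j+1$ is nonpositive on $[j+1,K]$. Lemma 2 gives two more affine overestimators of $\phi$, bounded on $[j,j+1]$ by $x-j$ and $j+1-x$ respectively. The minimum $p$ of these four functions satisfies $\phi\le p\le F$ on $X$. Thus $g^{cv,4}=g^*$ for every inner function and enclosure.

## 5 Products and fractional terms

Let $X=[x_1^L,x_1^U]\times[x_2^L,x_2^U]$ have widths $w_1,w_2>0$. A product has only one direction of negative curvature, and it suffices to subdivide that direction. This device is familiar from indefinite quadratic programming [20,24].

**Corollary 6** *Let $F(\mathbf x)=x_1x_2$, and put*

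$$\tau(\mathbf x)=\frac{x_1-x_1^L}{2w_1}-\frac{x_2-x_2^L}{2w_2},\qquad F_k(\mathbf x)=x_1x_2+w_1w_2\left[\Bigl(\tau(\mathbf x)-\frac{2k-1-N}{2N}\Bigr)^2-\frac1{4N^2}\right].$$

*Then $\mathbf F=(F_1,\dots,F_N)$ is an $N$-piece relaxation, and both $g^*-g^{cv}_{\mathbf F}$ and $e_N(F)$ are at most $w_1w_2/(4N^2)$.*

*Proof* The quadratic part of $F_k$ is $\frac14w_1w_2(x_1/w_1+x_2/w_2)^2$, so $F_k$ is convex. Each $\tau\in[-1/2,1/2]$ is within $1/(2N)$ of some $(2k-1-N)/(2N)$. Hence $F-w_1w_2/(4N^2)\le\min_kF_k\le F$, and Corollary 3 applies. □

In Example 1 this gives $g^{cv}_{\mathbf F}(\mathbf z)\ge h^2(1-4/N^2)$, whereas every composite relaxation gives at most zero.

**Corollary 7** *Let $F(\mathbf x)=x_1/x_2$ with $x_1^L,x_2^L>0$, and put*

$$c_k=x_1^L+\frac{2k-1}{2N}w_1,\qquad\varepsilon=\frac{w_1^2}{16N^2x_1^Lx_2^L},\qquad F_k(\mathbf x)=\frac{(x_1+c_k)^2}{4c_kx_2}-\varepsilon.$$

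*Then $\mathbf F=(F_1,\dots,F_N)$ is an $N$-piece relaxation, and both $g^*-g^{cv}_{\mathbf F}$ and $e_N(F)$ are at most $\varepsilon$.*

*Proof* Each $F_k$ is convex, being a quadratic-over-linear function minus a constant. We have $F_k+\varepsilon-F=(x_1-c_k)^2/(4c_kx_2)$. This is nonnegative, and is at most $\varepsilon$ for the $c_k$ nearest to $x_1$. Apply Corollary 3. □

Both outer functions have an indefinite Hessian. By Theorem 4 and Proposition 3, error $\varepsilon$ therefore requires $\varepsilon^{-1/2}$ evaluations in the worst case, up to constants, logarithms and a factor polynomial in $n$. This holds whether or not the domain is known.

## 6 Min/max operators

For $F(\mathbf x)=\min_ix_i$ the pieces $F_k(\mathbf x)=x_k$ give $g^{cv,m}=g^*$. For $F(\mathbf x)=\max_ix_i$ the first level already equals $g^*$. More generally, a quadratic shift as in the $\alpha$BB method [1] gives the following.

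**Corollary 8** *Let $F=\min_{k\le N}G_k$ be $L$-Lipschitz, where $\alpha\ge0$ and each $G_k+\alpha\|\cdot\|^2$ is continuous and convex on $X$. Fix $\mathbf x^0\in X$ and put $F_k(\mathbf x)=G_k(\mathbf x)+\alpha(\|\mathbf x-\mathbf x^0\|^2-D^2)$. With $\gamma$ as in Theorem 2,*

$$0\le g^{env}-g^{cv}_{\mathbf F}\le L\gamma+\alpha D^2.$$

*Proof* The pieces are convex and $F-\alpha D^2\le\min_kF_k\le F$. Combine Corollary 3 with part 4 of Theorem 2. □

The hypothesis covers every finite nesting of minima and maxima of functions that are twice continuously differentiable near $X$, since such an expression can be written as a minimum of maxima.

Consider domains $Z$ of diameter $O(h)$ with $D=O(h)$, $\gamma=O(h^2)$ and fixed $L,\alpha$. A fixed number of pieces then approximates the convex envelope to second order in $h$, although $F$ is nonsmooth. Example 1 shows that under the same assumptions Theorem 1 and composite relaxations can be limited to first order.

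## 7 Concluding remarks

The multivariate McCormick theorem is the first level of a hierarchy that converges to the best convex relaxation obtainable from an enclosure of the inner functions. One sequence $e_N(F)$ bounds the errors of all levels. For Lipschitz outer functions, in the oracle model of Sect. 3, the same sequence governs the cost of any method.

The optimality statements concern one composition and convex information about its inner functions. Methods that use the algebraic form of these functions can do better than $g^*$. Formula (2) can be applied recursively, but the numbers of pieces then multiply along nested compositions. Theorem 4 counts evaluations only, and its other computations involve a net whose size is exponential in $m$. We have not tested the relaxations numerically, and the optimal dependence on $n$ in Theorem 4 remains open.

## Appendix

### Proof of Theorem 4

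We use an approximate counterpart of the bound on Helly numbers in [7].

**Lemma 3** *If $\phi=\min_{j\in I}\ell_j\in\mathcal P$ with $I$ finite, and $\eta>e_N(F)$, then there is $J\subset I$ with $|J|\le(m+1)N$ and $\min_{j\in J}\ell_j\le F+\eta$ on $X$.*

*Proof* Choose $p=\min_{k\le N}p_k\in\mathcal P_N$, with $p_k$ affine, such that $\phi\le p+\eta$ on $X$. For each $k$, the convex sets $\{\mathbf x\in X\mid\ell_j(\mathbf x)>p_k(\mathbf x)+\eta\}$, $j\in I$, have empty intersection. By Helly's theorem, at most $m+1$ of them already have empty intersection. Let $J$ collect these indices over all $k$. Then $\min_{j\in J}\ell_j\le p+\eta\le F+\eta$ on $X$. □

We also use Grünbaum's inequality [9]: a halfspace whose boundary passes through the centroid of a convex body contains at most two thirds of its volume. Step 1 below is the center-of-gravity method with an accuracy certificate, cf. [18,19]. Step 2 adapts the centerpoint argument of [4].

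*Proof of Theorem 4* We may assume $LD>0$. Write $\varepsilon=e_N(F)$ and $S=LD/\rho+\delta/R$. We obtain error at most $\varepsilon+8\delta$, which suffices after rescaling $\delta$.

Let $\underline g(\mathbf y)=\min_{Q(\mathbf y)}F$ and $d(\mathbf y,\mathbf x)=\operatorname{dist}(\mathbf x,Q(\mathbf y))$. By (5), for $\mathbf y\in Z$ and $\mathbf x\in X$,

$$0\le d(\mathbf y,\mathbf x)\le D,\qquad g^*(\mathbf y)\le\underline g(\mathbf y)\le F(\mathbf x)+Ld(\mathbf y,\mathbf x).\tag{8}$$

The function $d$ is the norm of the vector with entries $\max\{f_i^{cv}(\mathbf y)-x_i,\ x_i-f_i^{cc}(\mathbf y),\ 0\}$. It is therefore convex on $Z\times\mathbb R^m$, and one evaluation at $\mathbf y\in Z$ yields a subgradient of $d$ at $(\mathbf y,\mathbf x)$. The $\mathbf x$-part of this subgradient has norm at most one.

**Step 1.** *Given an affine $a$ whose slope has norm at most $S$, and $\hat{\mathbf x}\in X$, we can use $O(n\Lambda)$ evaluations to find $\hat{\mathbf y}\in Z$ and an $L$-Lipschitz affine $\ell$ such that*

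$$a\text{ is $\ell$-valid},\qquad\ell(\hat{\mathbf x})\le a(\hat{\mathbf y})-Ld(\hat{\mathbf y},\hat{\mathbf x})+\delta.\tag{9}$$

Put $h(\mathbf y,\mathbf x)=a(\mathbf y)-Ld(\mathbf y,\mathbf x)$ and $\tau=\delta/(LD+2RS)<1$. Start with the body $B(\mathbf z,R)$, and repeatedly evaluate at the centroid $\mathbf y^j$ of the current body.

If $\mathbf y^j\notin Z$, intersect the body with the returned inequality. If $\mathbf y^j\in Z$, we obtain an affine $h_j\ge h$ on $Z\times\mathbb R^m$ that is exact at $(\mathbf y^j,\hat{\mathbf x})$ and $L$-Lipschitz in $\mathbf x$. If $h_j$ does not depend on $\mathbf y$, then $\ell=h_j$ and $\hat{\mathbf y}=\mathbf y^j$ satisfy (9). Otherwise keep the points with $h_j(\mathbf y,\hat{\mathbf x})\ge h(\mathbf y^j,\hat{\mathbf x})$.

After $O(n\Lambda)$ steps the volume is smaller than that of a ball of radius $\tau\rho$, and we stop. Some centroid was in $Z$, since otherwise $B(\mathbf z,\rho)$ would have survived. Let $\hat{\mathbf y}$ maximize $h(\cdot,\hat{\mathbf x})$ among these centroids. Let $\hat Z\supset Z$ be the intersection of $B(\mathbf z,R)$ with the inequalities returned outside $Z$, and define

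$$\hat h(\mathbf y,\mathbf x)=\min\{a(\mathbf y),\min_jh_j(\mathbf y,\mathbf x)\},\qquad\psi(\mathbf x)=\max_{\mathbf y\in\hat Z}\hat h(\mathbf y,\mathbf x).$$

The function $\psi$ is known, concave and $L$-Lipschitz. Since $\hat h\ge h$ on $Z\times\mathbb R^m$, we have $\psi(\mathbf x)\ge a(\mathbf y)$ on $C$.

Let $\mathbf y^*$ attain $\psi(\hat{\mathbf x})$. For $\mathbf b\in B(\mathbf z,\rho)$,

$$\hat h(\mathbf b,\hat{\mathbf x})\ge a(\mathbf b)-LD\ge a(\mathbf y^*)-2RS-LD\ge\psi(\hat{\mathbf x})-\delta/\tau.$$

By the volume bound, some point $\mathbf y'$ of $(1-\tau)\mathbf y^*+\tau B(\mathbf z,\rho)$ was removed. Since $\mathbf y'\in\hat Z$, it was removed by some $h_j$. Concavity of $\hat h$ gives

$$h(\hat{\mathbf y},\hat{\mathbf x})\ge h(\mathbf y^j,\hat{\mathbf x})>\hat h(\mathbf y',\hat{\mathbf x})\ge\psi(\hat{\mathbf x})-\delta.$$

Hence a tangent $\ell$ of $\psi$ at $\hat{\mathbf x}$ satisfies (9).

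**Step 2.** *Given such an $a$, we can use $O(m^2N\Lambda)$ calls of Step 1 either to certify that $a-2\delta$ is $F$-valid, or to find $\hat{\mathbf y}\in Z$ with*

$$\underline g(\hat{\mathbf y})<a(\hat{\mathbf y})+\varepsilon+4\delta.\tag{10}$$

Let $G\subset X$ be a $(\delta/L)$-net with $|G|\le(1+2LD/\delta)^m$, and put $H=(m+1)N$. Say that an affine $\ell$ *covers* $\mathbf x\in G$ if $\ell(\mathbf x)\le F(\mathbf x)$.

We claim that for each nonempty $U\subset G$ there is $\hat{\mathbf x}\in G$ such that every $L$-Lipschitz affine $\ell$ with

$$\ell(\hat{\mathbf x})\le F(\hat{\mathbf x})-\varepsilon-3\delta\tag{11}$$

covers at least $|U|/H$ points of $U$. Suppose not, and choose a counterexample $\ell_{\mathbf x}$ for each $\mathbf x\in G$. By the net property, $\min_{\mathbf x\in G}\ell_{\mathbf x}+\varepsilon+\delta$ belongs to $\mathcal P$. Lemma 3 with $\eta=\varepsilon+\delta$ shows that at most $H$ of the $\ell_{\mathbf x}$ together cover $G$. This is impossible, because each covers fewer than $|U|/H$ points of $U$. The claim follows. Finding $\hat{\mathbf x}$ requires no evaluations.

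Start with $U=G$ and call Step 1 at the point $\hat{\mathbf x}$ given by the claim. If the resulting $\ell$ violates (11), then (8) and (9) imply (10). Otherwise delete from $U$ the points covered by $\ell$, and repeat.

Unless (10) occurs, $U$ is empty after at most $H\ln|G|+1$ rounds. In that case let $(\mathbf y,\mathbf x)\in C$. Choose $\mathbf x'\in G$ within $\delta/L$ of $\mathbf x$, and a computed $\ell$ covering $\mathbf x'$. Then

$$a(\mathbf y)\le\ell(\mathbf x)\le\ell(\mathbf x')+\delta\le F(\mathbf x')+\delta\le F(\mathbf x)+2\delta.$$

**Step 3.** *We search for the value and the slope.*

For a trial value $v$ write $a_{\mathbf s}(\mathbf y)=v+\mathbf s^T(\mathbf y-\mathbf z)$. Start with the body $B(\mathbf 0,S)$ of slopes, and apply Step 2 to $a_{\mathbf s}$ at its centroid $\mathbf s$. If $a_{\mathbf s}-2\delta$ is certified, *accept* $v$. Otherwise keep the slopes $\mathbf s'$ with $(\mathbf s'-\mathbf s)^T(\hat{\mathbf y}-\mathbf z)\le0$, and repeat. *Reject* $v$ if $\hat{\mathbf y}=\mathbf z$, or if the volume falls below that of a ball of radius $\delta/R$. A decision is reached in $O(n\Lambda)$ rounds.

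Every $v\le g^*(\mathbf z)-\varepsilon-5\delta$ is accepted. Indeed, $\min F\le g^*\le\max F$ on $Z$, so by (6) $g^*$ has a subgradient $\mathbf s^*$ at $\mathbf z$ with $\|\mathbf s^*\|\le LD/\rho$. The ball $B(\mathbf s^*,\delta/R)$ lies in the initial body. For $\mathbf s'$ in this ball, whenever (10) occurs we have

$$a_{\mathbf s'}(\hat{\mathbf y})\le g^*(\hat{\mathbf y})-\varepsilon-4\delta\le\underline g(\hat{\mathbf y})-\varepsilon-4\delta<a_{\mathbf s}(\hat{\mathbf y}).$$

Thus $\hat{\mathbf y}\ne\mathbf z$ and the whole ball survives, so $v$ cannot be rejected.

Finally, bisect $[\min F,\max F]$ until its length is at most $\delta$. Move the lower end to each accepted value and the upper end to each rejected value. The upper end always exceeds $g^*(\mathbf z)-\varepsilon-5\delta$. For the lower end $v$ we always have an $F$-valid function whose value at $\mathbf z$ is at least $v-2\delta$; initially this is the constant $\min F$. The final function therefore has error at most $\varepsilon+8\delta$. The number of evaluations is

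$$O(\Lambda)\cdot O(n\Lambda)\cdot O(m^2N\Lambda)\cdot O(n\Lambda)=O(m^2n^2N\Lambda^4).\qquad\square$$

### Proof of Proposition 3

*Proof* Call the given point $\mathbf x^0$. Its Hessian is nonzero, so after moving it slightly we may assume $\nabla F(\mathbf x^0)\ne\mathbf 0$. Choose a signed coordinate vector $\mathbf b$ with $\nabla F(\mathbf x^0)^T\mathbf b>0$, and $V\in\mathbb R^{m\times\nu}$ with $V^T\nabla^2F(\mathbf x^0)V$ negative definite.

The implicit function theorem gives a twice continuously differentiable $u$ near $\mathbf 0$, with $u(\mathbf 0)=0$, such that

$$F(\mathbf x^0+V\mathbf y+u(\mathbf y)\mathbf b)=a(\mathbf y):=F(\mathbf x^0)+\nabla F(\mathbf x^0)^TV\mathbf y.$$

Differentiation gives $\nabla u(\mathbf 0)=\mathbf 0$ and

$$\nabla^2u(\mathbf 0)=-\frac{V^T\nabla^2F(\mathbf x^0)V}{\nabla F(\mathbf x^0)^T\mathbf b}\succ0.$$

After scaling $V$ down, there are $\mu,\beta>0$ with the following properties. The function $u$ is $\mu$-strongly convex on $Z=[-1,1]^\nu$, so that $0\le u\le\bar u:=\max_Zu$. Moreover, all points $\mathbf x^0+V\mathbf y+t\mathbf b$ with $\mathbf y\in Z$ and $0\le t\le\bar u$ lie in $X$ and satisfy $\nabla F^T\mathbf b\ge\beta$.

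Since $\mathbf b$ is a signed coordinate vector, the sets

$$Q(\mathbf y)=\{\mathbf x^0+V\mathbf y+t\mathbf b\mid u(\mathbf y)\le t\le\bar u\}$$

are boxes with convex lower and concave upper bounds. They define the instance, with inner function $\mathbf x^0+V\mathbf y+u(\mathbf y)\mathbf b$ and with gradients returned as subgradients. The minimum of $F$ on $Q(\mathbf y)$ is $a(\mathbf y)$, so $g^*=a$.

Let $Y$ consist of $\mathbf 0$ and the points of $Z$ at which the method evaluates. Let $\tilde u$ be the maximum of the tangents of $u$ at the points of $Y$. Replacing $u$ by $\tilde u$ is consistent with all answers, and

$$0\le\tilde u(\mathbf y)\le u(\mathbf y)-\tfrac\mu2\operatorname{dist}(\mathbf y,Y)^2.$$

The inner function $\tilde{\mathbf f}(\mathbf y)=\mathbf x^0+V\mathbf y+\tilde u(\mathbf y)\mathbf b$ is therefore consistent with the answers, and

$$F(\tilde{\mathbf f}(\mathbf y))\le a(\mathbf y)-\tfrac{\beta\mu}2\operatorname{dist}(\mathbf y,Y)^2.$$

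Cubes of half-side $(2q+2)^{-1/\nu}$ centered at the points of $Y$ cover at most half of $Z$. By Jensen's inequality, the convex envelope of $F\circ\tilde{\mathbf f}$ at $\mathbf 0$ is at most the mean of $F\circ\tilde{\mathbf f}$ over $Z$. The returned value thus satisfies

$$v\le a(\mathbf 0)-\tfrac{\beta\mu}4(2q+2)^{-2/\nu}\le g^*(\mathbf 0)-\tfrac{\beta\mu}4(4q)^{-2/\nu}.\qquad\square$$
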